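# The Approximation Threshold of Noisy Rank Minimization under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Noisy rank minimization asks for a matrix of least rank that fits linear measurements within a given tolerance. We determine how well this rank can be approximated under the Restricted Isometry Property. Let $r$ be the optimal rank, let $\delta<1$, and put $\kappa=(1+\delta)/(1-\delta)$. Suppose the isometry constant of order $2\lceil\kappa r\rceil+2$ is at most $\delta$. Then a proximal form of either the nuclear norm or the log-det heuristic, read out through a singular value projection, finds a matrix of rank at most $\lceil\kappa r\rceil+1$. This matrix meets the tolerance up to an excess that decays geometrically with the number of iterations. Conversely, for every fixed $\delta\in(0,1)$, achieving any ratio below $\kappa$ is NP-hard, even if the tolerance may be exceeded by a small constant factor. Both results also hold for positive semidefinite matrices and for sparse vectors. Axiotis and Sviridenko conjectured that efficient sparse regression must lose a factor linear in the condition number. Our lower bound proves this with the exact constant, assuming only P ≠ NP.**

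## I. Introduction

Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$, data $b\in\mathbb R^p$ and a tolerance $\epsilon$, the noisy affine rank minimization problem is

$$\begin{array}{ll}\text{minimize}&\operatorname{rank}(X)\\ \text{subject to}& f(X):=\|\mathcal A(X)-b\|_2^2\le\epsilon^2.\end{array}\tag{1}$$

In system identification the rank is the order of a model, and in Euclidean embedding it is a dimension. For diagonal $X$, problem (1) is sparse regression.

Two heuristics are standard. The *Nuclear Norm Heuristic* (NNH) [8] replaces the rank by $\|X\|_*$. The *Reweighted Trace Heuristic* (RTH) [9] treats $X\succeq0$ by repeatedly linearizing $\log\det(X+\gamma I)$:

$$X^{k+1}=\operatorname{argmin}\{\operatorname{Tr}(X^k+\gamma I)^{-1}X:\ X\succeq0,\ f(X)\le\epsilon^2\}.\tag{2}$$

Under the *Restricted Isometry Property* (RIP), NNH lands within $O(\epsilon)$ of a planted low-rank matrix [23], [6], and sharp RIP conditions for this are known [5]. Mohan and Fazel [21] gave a smaller error bound for RTH when the planted eigenvalues are well above the noise. SVP [12] and ADMiRA [15] control the rank, at the price of a residual that can be a constant multiple of $\epsilon$.

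These results do not say how close one can come to the optimal value of (1), and the two heuristics can be very far from it. Let $\mathcal A$ be the identity, $b=\operatorname{Diag}(n,1,\dots,1)$ and $\epsilon^2=n-1$, so that the optimal rank is one. For a weight $W=\operatorname{Diag}(w,w',\dots,w')\succ0$, the feasible minimizer of $\operatorname{Tr}WX$ is $b-\epsilon W/\|W\|_F$. This matrix is positive definite and has the same form as $W$. So the NNH solution and all subsequent RTH iterates have rank $n$, although $\mathcal A$ is an exact isometry.

In this paper we find the best approximation ratio for (1) that an efficient method can guarantee from an isometry constant $\delta$. Unless P = NP, it is

$$\kappa=\frac{1+\delta}{1-\delta}$$

for each fixed $\delta\in(0,1)$. The upper bound needs RIP at about $2\kappa$ times the optimal rank. It allows an additive two in the rank and an exponentially small excess in the residual. It makes no assumption on $b$ or on the singular values of a solution. The best earlier ratio we know of is $2\kappa-1$, due to Liu and Barber [18].

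The main contribution is the lower bound. Sparse regression is hard to solve [22] and hard to approximate [10] when the conditioning is unrestricted. Axiotis and Sviridenko [1] conjectured that the linear dependence on $\kappa$ cannot be improved in polynomial time. Lin, Mirrokni and Woodruff [17] ruled out ratios $O(\kappa^{1-c})$ under a version of the Small-Set Expansion Hypothesis. We prove NP-hardness of every ratio below $\kappa$, however close $\kappa$ is to one.

Section II gives the algorithm and Section III the hardness result. Section IV compares the bounds and lists what remains open.

## II. Approximation result for the proximal heuristics

We begin with the isometry assumption and the iteration.

**Definition II.1.** *The map $\mathcal A$ has isometry bounds $(\alpha,\beta)$ at rank $k$, where $0<\alpha\le\beta$, if*

$$\alpha\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le\beta\|X\|_F^2\tag{3}$$

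*whenever $\operatorname{rank}(X)\le k$. We write $\kappa=\beta/\alpha$. The RIP condition $\delta_k\le\delta$ is the case $(\alpha,\beta)=(1-\delta,1+\delta)$.*

Fix a rank budget $s$ and set $X^0=0$. At step $k\ge1$, compute the SVD

$$Z^k=X^{k-1}+\beta^{-1}\mathcal A^*\big(b-\mathcal A(X^{k-1})\big)=\sum_i z_iu_iv_i^T,$$

where $z_1\ge z_2\ge\cdots$ and $z_i=0$ for $i>\min\{m,n\}$. Choose a threshold $\tau\in[z_{s+1},z_s]$ and numbers $x_1,\dots,x_s$ with

$$z_i-\tau\le x_i\le\sqrt{z_i^2-\tau^2}.\tag{4}$$

Then form two matrices,

$$X^k=\sum_{i\le s}x_iu_iv_i^T,\qquad \hat X^k=\sum_{i\le s}z_iu_iv_i^T.\tag{5}$$

The iteration continues from the shrunken matrix $X^k$, but it *reports* the projection $\hat X^k$.

Both heuristics give rules that satisfy (4).

*Nuclear norm.* The proximal map of $\tau\|\cdot\|_*$ gives $x_i=z_i-\tau$.

*Log-det.* Take any $\gamma>0$ with $\gamma\ge\tau$. The function $\frac12(x-z)^2+\tau\gamma\log(x+\gamma)$ is convex on $x\ge0$. Its minimizer is zero for $z\le\tau$. For $z\ge\tau$ it solves $z-x=w$, where $w=\tau\gamma/(x+\gamma)\le\tau$. Moreover,

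$$\tau^2-w^2=\frac{wx}{\gamma}(\tau+w)\le2wx,$$

so $z^2-x^2=w^2+2wx\ge\tau^2$. Thus (4) holds, and $\gamma$ may be chosen afresh at each step subject only to $\gamma\ge\tau$.

Adaptive soft thresholding and log thresholding are known iterations [19], [20]. The following guarantee concerns their unshrunken companions $\hat X^k$.

**Theorem II.2.** *Let $\mathcal A$ have isometry bounds $(\alpha,\beta)$ at rank $2s$, and let $b$ be arbitrary. Let $Y$ have rank at most $r$, where $1\le r\le s$. If $\lambda\in(0,1]$ and $\lambda\kappa r<s$, then*

$$\min_{1\le k\le T}f(\hat X^k)\le\lambda f(Y)+(1-\lambda)\|b\|_2^2+\beta\|Y\|_F^2\,e^{-T(1/\kappa-\lambda r/s)}.$$

*In particular, if $s>\kappa r$, the best reported matrix fits in the limit at least as well as every matrix of rank at most $r$.*

We use the Eckart–Young theorem in the following form. For any matrix $Q$, any $c>0$ and any $Y$ of rank at most $r$,

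$$2\langle Q,Y\rangle-c\|Y\|_F^2\le\frac1c\sum_{i\le r}\sigma_i(Q)^2.\tag{6}$$

The proof of the theorem rests on an inequality that couples the two matrices in (5).

**Lemma II.3.** *Let $X$ and $\hat X$ be obtained from $Z$ by (4) and (5). For every $r\ge0$, every $Y$ of rank at most $r$ and every $\theta\in(0,1]$,*

$$\|\hat X-Z\|_F^2-\|Y-Z\|_F^2+(1-\theta)\|Y-X\|_F^2\le\tau^2\Big(\frac r\theta-s\Big).\tag{7}$$

*Proof:* Put $x_i=0$ for $i>s$. The left side of (7) equals

$$2\langle Z-(1-\theta)X,Y\rangle-\theta\|Y\|_F^2-\sum_{i\le s}\big(z_i^2-(1-\theta)x_i^2\big).$$

By (6), for some index set $\mathcal I$ with $|\mathcal I|\le r$ this is at most $\sum_ic_i$, where

$$c_i=\mathbf 1_{i\in\mathcal I}\,\frac{(z_i-(1-\theta)x_i)^2}{\theta}-\mathbf 1_{i\le s}\big(z_i^2-(1-\theta)x_i^2\big).$$

It suffices to show that $c_i\le\tau^2(\mathbf 1_{i\in\mathcal I}/\theta-\mathbf 1_{i\le s})$.

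- If $i>s$, this follows from $x_i=0$ and $z_i\le\tau$.
- If $i\le s$ and $i\notin\mathcal I$, it follows from $z_i^2-x_i^2\ge\tau^2$.
- If $i\le s$ and $i\in\mathcal I$, then $c_i=(1/\theta-1)(z_i-x_i)^2$, and $0\le z_i-x_i\le\tau$. ■

*Theorem II.2 Proof:* Let $G=\mathcal A^*(b-\mathcal A(X^{k-1}))$. For any matrix $W$, with $H=W-X^{k-1}$, expanding the squares gives

$$f(W)=f(X^{k-1})-\frac{\|G\|_F^2}{\beta}+\beta\|W-Z^k\|_F^2+\|\mathcal A(H)\|_2^2-\beta\|H\|_F^2.$$

Use the upper bound in (3) for $W=\hat X^k$ and the lower bound for $W=Y$. In both cases $\operatorname{rank}(H)\le2s$. Subtracting and applying Lemma II.3, we get

$$\frac{f(\hat X^k)-f(Y)}{\beta}\le\Big(1-\frac1\kappa\Big)\|X^{k-1}-Y\|_F^2-(1-\theta)\|X^k-Y\|_F^2+\tau^2\Big(\frac r\theta-s\Big).\tag{8}$$

The same inequality holds with $(Y,r)$ replaced by $(0,0)$. Take $\theta=\lambda r/s<1/\kappa$ and average the two inequalities with weights $\lambda$ and $1-\lambda$. The terms containing $\tau$ cancel. Define

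$$e_k=f(\hat X^k)-\lambda f(Y)-(1-\lambda)f(0),\qquad d_k=\lambda\|X^k-Y\|_F^2+(1-\lambda)\|X^k\|_F^2.$$

The averaged inequality reads

$$e_k\le\beta(1-\theta)(\chi d_{k-1}-d_k),\qquad \chi=\frac{1-1/\kappa}{1-\theta}\le e^{-(1/\kappa-\theta)}.$$

Multiplying by $\chi^{T-k}$ and summing gives $\sum_{k=1}^T\chi^{T-k}e_k\le\beta\chi^Td_0$. The weights on the left are nonnegative and sum to at least one. Since $d_0\le\|Y\|_F^2$, the theorem follows. ■

**Corollary II.4.** *Let (1) have optimal value $r\ge1$, which need not be known. Let $s=\lceil\kappa r\rceil+1$ and $0<\xi<1$.*

*(i) Suppose $\mathcal A$ has known isometry bounds $(\alpha,\beta)$ at rank $2s$. Then $O(\kappa s^2\log(4\kappa/\xi))$ iterations produce $X$ with*

$$\operatorname{rank}(X)\le\lceil\kappa r\rceil+1,\qquad f(X)\le\epsilon^2+\xi\|b\|_2^2.$$

*(ii) Suppose the bounds hold for all matrices, and let $1\le C\le\kappa$. Then one can likewise obtain $\operatorname{rank}(X)\le\lceil\kappa r/C\rceil+1$ and $f(X)\le C\epsilon^2+\xi\|b\|_2^2$. For $C=\kappa$, rank $r$ suffices.*

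*Proof:* Let $Y$ solve (1). Since $r\ge1$, we have $\epsilon<\|b\|_2$. Hence $\|\mathcal A(Y)\|_2\le2\|b\|_2$ and $\beta\|Y\|_F^2\le4\kappa\|b\|_2^2$.

For (i), run budgets $s'=1,2,\dots$ for $\lceil\kappa s'\log(4\kappa/\xi)\rceil$ steps each, and stop when the residual target is met. As $1/\kappa-r/s\ge1/(\kappa s)$, Theorem II.2 with $\lambda=1$ shows that this happens by $s'=s$.

For (ii), let $X_{\rm ls}$ minimize $f$, and put $g(X)=f(X_{\rm ls})+\beta\|X-X_{\rm ls}\|_F^2$. Then $f\le g\le\kappa f$. Choose $a\in[0,1]$ with $1+a(\kappa-1)=C$. The function $f'=(1-a)f+ag$ satisfies $f\le f'\le Cf$, and it is a least squares objective with isometry bounds $(C\alpha,\beta)$. Apply the preceding argument to $f'$ and the same $Y$. For $C=\kappa$, truncating the SVD of $X_{\rm ls}$ minimizes $g$ exactly at every rank. ■

*Finite precision.* On a Turing machine, use the nuclear norm rule with $\tau=z_{s+1}$. Replace $Z^k$ by a matrix within Frobenius distance $\nu$ that has a rational SVD. Such a matrix is obtained by rounding the singular values and the Householder vectors of the orthogonal factors. This adds at most $2\nu\|\hat X^k-Y\|_F$ to the right side of (8). The iterates grow at most exponentially in $k$, so polynomially many bits suffice. The running time is polynomial in the input size, $\kappa$ and $\log(1/\xi)$.

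*Vectors and semidefinite matrices.* For sparse vectors, run the argument in the space of diagonal matrices. Under the constraint $X\succeq0$, work with symmetric matrices, write $Z=Z_+-Z_-$ for the positive and negative parts, and apply (4) and (5) to $Z_+$. Then

$$\|\hat X-Z\|_F^2=\|\hat X-Z_+\|_F^2+\|Z_-\|_F^2,\qquad \|Y-Z\|_F^2\ge\|Y-Z_+\|_F^2+\|Z_-\|_F^2$$

for $Y\succeq0$. So (7) and its consequences remain valid for such $Y$.

*The original heuristics.* Inequality (8) also applies to NNH and RTH themselves, run at any strictly feasible tolerance. Let $X\neq0$ have rank $s$, assume (3) at rank $2s$, and put $G=\mathcal A^*(b-\mathcal A(X))$.

- If $X$ solves NNH, the optimality conditions give $G\in\beta\tau\,\partial\|X\|_*$ for some $\tau>0$.
- If $X$ is a fixed point of (2), they give $G\preceq\beta\tau\gamma(X+\gamma I)^{-1}$ for some $\tau>0$, with equality on the range of $X$. Assume in this case that $\gamma\ge\tau$.

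In either case $X$ is a fixed point of the corresponding rule above. Taking $\theta=1/\kappa$ in (8) gives $f(\hat X)\le f(Y)$ for every $Y$ of rank at most $s/\kappa$, with $Y\succeq0$ in the RTH case. So one projection step turns such an output into a rank $s$ matrix that fits at least as well as all of these $Y$.

The telescoping in the proof of Theorem II.2 follows Liu and Barber [18]. They study iterations that apply one thresholding operator and report its output. Within that class they show that the best ratio is $2\kappa-1$, and that soft thresholding gives no such guarantee. Lemma II.3 avoids their lower bound because the reported matrix differs from the iterate.

## III. Hardness result for noisy rank minimization

We now show that the ratio $\kappa$ cannot be lowered.

**Definition III.1.** *Fix $\delta\in(0,1)$ and $\rho,C\ge1$. An instance of $\mathrm{Gap}(\delta,\rho,C)$ consists of rational data $\mathcal A,b,\epsilon^2$ and an integer $r$, where (3) holds with $(\alpha,\beta)=(1-\delta,1+\delta)$ for all matrices. The task is to distinguish two cases.*

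- *YES: some diagonal $X\succeq0$ of rank at most $r$ has $f(X)\le\epsilon^2$.*
- *NO: every matrix $X$ of rank at most $\rho r$ has $f(X)>C\epsilon^2$.*

The YES witness is diagonal and semidefinite, while the NO case excludes all matrices. Hardness of this problem therefore covers the general, semidefinite and sparse vector versions of (1).

**Theorem III.2.** *Fix $\delta\in(0,1)$ and let $\kappa=(1+\delta)/(1-\delta)$. The problem $\mathrm{Gap}(\delta,\rho,C)$ is NP-hard in each of the following cases:*

*(a) $\rho<\kappa$ and $C=1+c$, for a constant $c=c(\delta,\rho)>0$;*

*(b) $\rho=1$ and $C<\kappa$;*

*(c) $\rho C<2^{-14}\kappa$.*

Part (a) matches Corollary II.4(i). Part (b) matches the endpoint $C=\kappa$ of Corollary II.4(ii). Part (c) matches the rest of that tradeoff up to an absolute constant.

In our instances, $\mathcal A^*\mathcal A$ equals $\alpha$ on a subspace of diagonal matrices and $\beta$ on its orthogonal complement. A unit of rank is then worth $\kappa$ times as much if it can be spent inside the subspace. The work is to make it hard to decide whether the subspace nearly contains a sparse zero-one vector. We prepare three lemmas.

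A *Label Cover* instance consists of a regular graph with vertex set $V$, a label set $[L]$, and a map $\pi_{e,v}:[L]\to[L']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[L]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$. We use the smooth version, which goes back to Khot [14]. It is the only hardness result that we import.

**Lemma III.3** ([11]; see also [4]). *For every $\zeta>0$ there is an integer $t=t(\zeta)$ with the following property. For every $\psi>0$ there are constants $L,L'$ for which it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than a $\zeta$ fraction of the edges. This holds for instances in which:*

1. *every set $\pi_{e,v}^{-1}(l)$ has at most $t$ elements;*
2. *for every $v$ and all $i\ne i'$, at most a $\psi$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;*
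3. *any set of $\varphi|V|$ vertices spans at least a $\varphi^2/2$ fraction of the edges.*

Let $\mathcal K$ be the space of families $x=(x_v)_{v\in V}$, $x_v\in\mathbb R^L$, such that

$$\sum_{i\in\pi_{e,u}^{-1}(l)}x_u(i)=\sum_{i\in\pi_{e,v}^{-1}(l)}x_v(i)\qquad\text{for all }e=\{u,v\}\text{ and }l\in[L'].\tag{9}$$

A satisfying labeling gives an element of $\mathcal K$ in which every $x_v$ is a standard basis vector. This space and the next decoding argument come from [11] and from Briët, Regev and Saket [4]. We include the proof in the form we need.

**Lemma III.4.** *Given $B,\mu,\varphi>0$, one can choose $\zeta$ and $\psi$ so that the following holds in the unsatisfiable case of Lemma III.3. For every $x\in\mathcal K$, fewer than $\varphi|V|$ vertices satisfy both $\|x_v\|_2^2\le B$ and $\|x_v\|_\infty\ge\mu$.*

*Proof:* We may assume $\mu^2\le B$ and $\varphi\le1$. Choose, in this order,

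$$\zeta=\frac{\varphi^2}{8}\Big(\frac{\mu^2}{4B}\Big)^2,\qquad t=t(\zeta),\qquad K=\frac{16t^2B}{\mu^2},\qquad\psi=\frac{\varphi^2}{4K^2}.$$

Suppose the set $P$ of such vertices has size at least $\varphi|V|$. For $v\in P$, let

$$\Lambda_v=\{i:|x_v(i)|\ge\mu/2\},\qquad\Lambda'_v=\{i:|x_v(i)|\ge\mu/(4t)\}.$$

Then $1\le|\Lambda_v|\le4B/\mu^2$ and $|\Lambda'_v|\le K$. Call an edge $e$ inside $P$ *clean* if $\pi_{e,v}$ is injective on $\Lambda'_v$ at both endpoints. By properties 2 and 3, the clean edges form at least a fraction $\varphi^2/2-K^2\psi=\varphi^2/4$ of all edges.

Let $e=\{u,v\}$ be clean. Pick $i$ with $|x_u(i)|\ge\mu$, and put $l=\pi_{e,u}(i)$. The other labels in $\pi_{e,u}^{-1}(l)$ lie outside $\Lambda'_u$, so the left side of (9) has absolute value at least $3\mu/4$. On the right side, at most one label lies in $\Lambda'_v$, and the others contribute at most $\mu/4$ in total. Hence some $i'\in\Lambda_v$ has $\pi_{e,v}(i')=l$.

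Label each $v\in P$ independently and uniformly from $\Lambda_v$. Every clean edge is satisfied with probability at least $(\mu^2/4B)^2$. Some labeling therefore satisfies at least a $2\zeta$ fraction of the edges, a contradiction. ■

We next encode $x$ by linear functions of biased bits. Let $\mathcal J$ be a finite set of positive integers. Put $q_j=2^{-j}$ and $M=2^{L\max\mathcal J}$. For each $v\in V$ and $j\in\mathcal J$, create a block of $M/q_j$ coordinates. Attach a string $\omega\in\{0,1\}^L$ to each coordinate, so that a uniformly random coordinate of the block carries $L$ independent Bernoulli$(q_j)$ bits. This is possible because $2^{jL}$ divides the block size.

Let $N$ be the total number of coordinates, and let $h=|V||\mathcal J|M$. Define $F_x\in\mathbb R^N$ and a subspace $\mathcal V$ by

$$F_x(v,j,\omega)=\sum_{i=1}^Lx_v(i)(\omega_i-q_j),\qquad\mathcal V=\{F_x:x\in\mathcal K\}.$$

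For fixed parameters, $N=O(|V|)$, and a rational basis of $\mathcal V$ is computable in polynomial time. Each $F_x$ has mean zero on each block, so $\mathcal V$ is orthogonal to the all-ones vector. Writing $a_v=\|x_v\|_2^2$ and $\mathbb E_v$ for the average over vertices,

$$\|F_x\|_2^2=\sum_v\sum_{j\in\mathcal J}M(1-q_j)a_v\ge\frac h2\,\mathbb E_va_v.\tag{10}$$

If $\ell$ is a satisfying labeling, let $S$ be the set of coordinates $(v,j,\omega)$ with $\omega_{\ell(v)}=1$. For the element $x\in\mathcal K$ given by $\ell$,

$$|S|=h,\qquad \mathbf 1_S-F_x=q_j\ \text{ on every block }(v,j).\tag{11}$$

A single bias $q$ does not suffice for the next lemma. A vector $x$ concentrated on a $q$ fraction of the vertices could make $F_x$ look sparse without encoding any labels. We therefore use many biases at once. Whatever the norm of $x_v$, this imitation is effective at only a small fraction of them.

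**Lemma III.5.** *Let $0<\eta<1$, $J=\lceil56/\eta^4\rceil$ and $\mathcal J=\{1,\dots,J\}$. Then $h<N\le2^{J+1}h$, and the parameters in Lemma III.3 can be chosen so that:*

- *in the satisfiable case, some $S$ with $|S|=h$ has $\operatorname{dist}(\mathbf 1_S,\mathcal V)^2\le\eta h$;*
- *in the unsatisfiable case, every $F\in\mathcal V$ with $\|F\|_2^2\le h/\eta$ has at most $\eta h$ coordinates of absolute value greater than $\eta$.*

*Proof:* The size bounds follow from $N=|V|M\sum_j2^j$. In the satisfiable case, (11) gives

$$\|\mathbf 1_S-F_x\|_2^2=|V|M\sum_jq_j\le h/J\le\eta h.$$

For the unsatisfiable case, apply Lemma III.4 with

$$\mu=\eta^3/3,\qquad\varphi=\eta\,2^{-J-3},\qquad B=2/(\eta\varphi).$$

Let $F=F_x$ satisfy $\|F\|_2^2\le h/\eta$. By (10), $\mathbb E_va_v\le2/\eta$. Let $y_v$ be the number of coordinates at vertex $v$ with $|F|>\eta$, divided by $JM$. We must show that $\mathbb E_vy_v\le\eta$.

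By Markov's inequality, at most a $\varphi$ fraction of the vertices have $a_v>B$. With Lemma III.4, this shows that at most a $2\varphi$ fraction have $\|x_v\|_\infty\ge\mu$. Since $y_v\le2^{J+1}$ always, those vertices contribute at most $\eta/2$ to $\mathbb E_vy_v$.

Now let $\|x_v\|_\infty<\mu$. On block $(v,j)$, independence of the bits gives

$$\mathbb E F^4\le3q_j^2a_v^2+q_j\sum_ix_v(i)^4\le3q_j^2a_v^2+q_j\mu^2a_v.$$

The fraction of the block on which $|F|>\eta$ is at most $\min\{1,\eta^{-4}\mathbb EF^4\}$. Therefore

$$y_v\le\frac1J\sum_{j=1}^J\min\Big\{2^j,\ \frac{3a_v^2}{\eta^4}\,2^{-j}\Big\}+\frac{\mu^2a_v}{\eta^4}.$$

For any $w\ge0$, splitting at $2^j=w$ into two geometric series shows that $\sum_j\min\{2^j,w^22^{-j}\}\le4w$. This bound does not grow with $J$. Taking $w=\sqrt3\,a_v/\eta^2$, we obtain

$$y_v\le a_v\Big(\frac7{J\eta^2}+\frac{\mu^2}{\eta^4}\Big)\le\frac{\eta^2}4\,a_v.$$

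These vertices also contribute at most $\eta/2$. ■

*Theorem III.2 Proof:* The conditions on $\kappa$ are strict, so we may decrease $\delta$ slightly and assume that it is rational. Put $\alpha=1-\delta$ and $\beta=1+\delta$.

We work with $n\times n$ matrices for any polynomially bounded $n\ge N$, and pad vectors in $\mathbb R^N$ with zeros. Let $I_N$ be the diagonal matrix with $N$ leading ones. Let $\Pi$ be the orthogonal projection onto $\{\operatorname{Diag}F:F\in\mathcal V\}$. It is rational, it is computable in polynomial time, and $\Pi I_N=0$.

Every positive rational is a sum of four rational squares. Stacking four multiples of $X$ and four multiples of $X-\Pi X$ therefore gives a rational map with

$$\|\mathcal A(X)\|_2^2=\alpha\|X\|_F^2+(\beta-\alpha)\|X-\Pi X\|_F^2=\alpha\|\Pi X\|_F^2+\beta\|X-\Pi X\|_F^2.\tag{12}$$

It satisfies (3) for all matrices. In each part we set $b=\mathcal A(X_0)$, where $X_0$ is a multiple of $I_N$.

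**Proof Part (a).** Choose a rational $\eta>0$ with $4\kappa\eta<1-\rho/\kappa$, and take $\mathcal V$ from Lemma III.5. Set

$$X_0=I_N/\kappa,\qquad r=h,\qquad\epsilon^2=\|b\|_2^2-\alpha h(1-\kappa\eta).$$

Since $\mathcal A^*b=\alpha I_N$, the normalized improvement of $X$ over the zero matrix is

$$\Delta(X):=\frac{\|b\|_2^2-f(X)}\alpha=2\langle I_N,X\rangle-\|X\|_F^2-(\kappa-1)\|X-\Pi X\|_F^2.$$

In the satisfiable case, $X=\operatorname{Diag}\mathbf 1_S$ has rank $h$ and

$$\Delta(X)\ge h(1-\kappa\eta).\tag{13}$$

Thus $f(X)\le\epsilon^2$.

In the unsatisfiable case, let $\operatorname{rank}(X)\le\rho h$. We claim that

$$\Delta(X)\le h(\rho/\kappa+3\kappa\eta).\tag{14}$$

We may assume $\Delta(X)\ge0$. Then $\|X\|_F^2\le2\|X\|_*\le2\sqrt{\rho h}\,\|X\|_F$, so $\|X\|_F^2\le4\rho h\le h/\eta$. Write $\Pi X=\operatorname{Diag}F$. Then $\|F\|_2^2\le h/\eta$, and Lemma III.5 applies to $F$. Also,

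$$\Delta(X)=2\langle I_N+(\kappa-1)\operatorname{Diag}F,\,X\rangle-\kappa\|X\|_F^2-(\kappa-1)\|F\|_2^2.$$

By (6), for some $\mathcal I\subseteq[N]$ with $|\mathcal I|\le\rho h$,

$$\Delta(X)\le\sum_{i\in\mathcal I}\Big[\frac{(1+(\kappa-1)F_i)^2}\kappa-(\kappa-1)F_i^2\Big]=\sum_{i\in\mathcal I}\Big[\frac1\kappa+\Big(1-\frac1\kappa\Big)(2F_i-F_i^2)\Big].$$

Every summand is at most $1$, and all but at most $\eta h$ of them are at most $1/\kappa+2\eta$. Hence $\Delta(X)\le\rho h(1/\kappa+2\eta)+\eta h$, which proves (14).

It follows that $f(X)\ge\epsilon^2+\alpha h(1-\rho/\kappa-4\kappa\eta)$. Since $\|b\|_2^2=\alpha N/\kappa$ and $\kappa<J\le N/h\le2^{J+1}$, we have $0<\epsilon^2\le\alpha2^{J+1}h$. Part (a) follows with

$$c=2^{-J-2}(1-\rho/\kappa-4\kappa\eta).$$

**Proof Part (b).** Choose a rational $\eta\in(0,1/\kappa)$ with $\kappa(1-\eta)^3>C(1+\kappa\eta)$, and take $\mathcal V$ from Lemma III.5. Set

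$$X_0=I_N,\qquad r=N-h,\qquad\epsilon^2=\alpha h(1+\kappa\eta).$$

In the satisfiable case, $I_N-\operatorname{Diag}\mathbf 1_S$ is a YES witness by (12).

In the unsatisfiable case, let $\operatorname{rank}(X)\le N-h$ and $H=I_N-X$. Eckart–Young gives $\|H\|_F^2\ge h$. If $\|H\|_F^2>\kappa h$, then $f(X)>\alpha\kappa h>C\epsilon^2$.

Otherwise $\Pi H=\operatorname{Diag}F$ with $\|F\|_2^2\le h/\eta$. We have $H-\Pi H=(I_N-\operatorname{Diag}F)-X$. By Eckart–Young, its squared norm is at least the sum of the $h$ smallest numbers $(1-F_i)^2$, $i\in[N]$. By Lemma III.5, this sum is at least $(1-\eta)^3h$. So (12) gives $f(X)\ge\alpha\kappa(1-\eta)^3h>C\epsilon^2$.

**Proof Part (c).** Here one bias suffices. Take $\mathcal J=\{j\}$, where $q=2^{-j}$ satisfies $1/(128\rho)<q\le1/(64\rho)$. Then $h=qN$. Apply Lemma III.4 with $(B,\mu,\varphi)=(8C,q,1/4)$, and set

$$X_0=qI_N,\qquad r=h,\qquad\epsilon^2=\alpha h.$$

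In the satisfiable case, (11) shows that $\operatorname{Diag}\mathbf 1_S-X_0$ lies in the range of $\Pi$. Thus $f(\operatorname{Diag}\mathbf 1_S)=\alpha h(1-q)\le\epsilon^2$.

In the unsatisfiable case, suppose that $\operatorname{rank}(X)\le\rho h$ and $f(X)\le C\alpha h$. Write $\Pi(X-X_0)=\operatorname{Diag}F$, with $F=F_x$. By (12) and (10), $\mathbb E_va_v\le2C$. Markov's inequality and Lemma III.4 show that at least half the vertices have $\|x_v\|_\infty<q$.

On the block of such a vertex, put $\sigma^2=\mathbb EF^2$. Independence gives $|\mathbb EF^3|\le q\sigma^2$ and $\mathbb EF^4\le q^2\sigma^2+3\sigma^4$. Hence

$$\mathbb E(q+F)^2=q^2+\sigma^2,\qquad\mathbb E(q+F)^4\le q^4+11q^2\sigma^2+3\sigma^4\le4(q^2+\sigma^2)^2.$$

By the Paley–Zygmund inequality, $(q+F)^2\ge q^2/2$ on at least $1/16$ of the block. This holds, therefore, on at least $N/32$ coordinates overall. Since $\operatorname{rank}(X)\le\rho qN\le N/64$, Eckart–Young and (12) give

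$$f(X)\ge\beta\|X-X_0-\operatorname{Diag}F\|_F^2\ge\beta\cdot\frac N{64}\cdot\frac{q^2}2=\frac{\beta hq}{128}>\frac{\kappa}{2^{14}\rho}\,\alpha h.$$

This contradicts $\rho C<2^{-14}\kappa$. ■

In part (a), $r\ge J$ can be made larger than any constant by decreasing $\eta$. So for $\rho<\kappa$, a guarantee of the form $\rho r+O(1)$ is NP-hard as well.

The maps (12) are injective, but the hardness does not depend on having many measurements. Take $n=N^2$, and let $k$ be a large constant multiple of $N$, so that $k=O(r)$. The set

$$\{\mathcal A(X)/\|\mathcal A(X)\|_2:\ 1\le\operatorname{rank}(X)\le k\}$$

has Gaussian width at most $\sqrt{k/\alpha}\;\mathbb E\,\sigma_1(\mathcal A^*g)\le2\sqrt{\kappa kn}$, where $g$ is standard Gaussian. By the matrix deviation inequality [16], a normalized random sign matrix $\Phi$ with $O(kn)$ rows preserves all norms on this set to any prescribed constant accuracy, with probability at least $0.9$. The residuals in part (a) have the form $\mathcal A(X-X_0)$ with $\operatorname{rank}(X-X_0)\le k$.

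Now start from a slightly smaller $\delta$, replace $(\mathcal A,b)$ by $(\Phi\mathcal A,\Phi b)$, increase $\epsilon$ slightly and decrease $c$. This gives part (a), under randomized reductions, for maps with $\delta_k\le\delta$ and only $p=O(nr)$ measurements.

## IV. Discussion and Future Work

Table I places the two results among earlier bounds for (1). Each algorithm assumes isometry bounds at a rank comparable to the one it returns, and allows a small excess $\xi$ in the residual.

| Method | Rank returned |
|---|---|
| Greedy [2] | $O(\kappa r\log(1/\xi))$ |
| Hard thresholding [13] | $O(\kappa^2r)$ |
| Regularized local search [3] | $O(r(\kappa+\log(1/\xi)))$ |
| Best single thresholding operator [18] | just above $(2\kappa-1)r$ |
| Corollary II.4(i) | $\lceil\kappa r\rceil+1$ |
| NP-hard for fixed $\kappa>1$ (Theorem III.2) | $\rho r$, for any fixed $\rho<\kappa$ |

TABLE I. Rank guarantees for problem (1) when the optimal rank is $r$.

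The results also determine what a smaller rank budget achieves. Consider the explained energy $\|b\|_2^2-f(X)$, the objective used in subset selection [7]. For $r\le s\le\kappa r$, Theorem II.2 obtains any fixed fraction below $s/(\kappa r)$ of the best value at rank $r$. By (13) and (14), any larger fraction is NP-hard when $\kappa$ and $s/r<\kappa$ are fixed.

The nuclear norm rule and the log-det rule both attain the optimal ratio once the final projection is included. Unless P = NP, no efficient choice of weights or of $\gamma$ improves this ratio in the worst case. This is consistent with the benefit of reweighting found in [21], which concerns estimation error when the planted eigenvalues are large.

Three questions remain. First, for maps that are well conditioned on all matrices, we know the tradeoff between rank and residual exactly at its two ends, but only up to a constant factor in between. Second, our reduction treats $\delta$ as a constant, and does not address condition numbers that grow with the dimension. Third, the hard instances have $\epsilon>0$ and worst-case data. They do not locate the computational threshold for noiseless recovery or for random noise.
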